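# Nonholonomic Event-Triggered Source Seeking at Fixed Dither Amplitude: The Role of the Frequency Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** The forward-velocity source seeker turns at a constant rate and dithers its speed $\mu$ times faster. Its event-triggered version has been analyzed for quadratic fields and integer $\mu>3$. This paper determines for which $\mu$ the center of the probing pattern finds the source of a nonquadratic field when the dither amplitude is not reduced. Localization is semiglobal, for a small scalar gain and a small relative threshold, with an error that vanishes as the probing frequency grows and the absolute threshold shrinks. For smooth single-peak fields with bounded Hessian, the answer is the same at every amplitude. Every $\mu>1$ works for all distance-dependent fields. A ratio works for all elliptic fields if and only if it is not a quotient of two odd integers. It works for all centrally symmetric fields with convex level sets if and only if it is irrational. The negative statements hold for every continuous demodulation signal that is periodic with the pattern and exact on affine fields. With the standard demodulator, an odd ratio can lead the vehicle to a point where a Gaussian signal is an arbitrarily small fraction of its peak.

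## I. INTRODUCTION

Event-triggered control saves communication by refreshing an input only when its held value has become inaccurate [1]. Rodrigues, Oliveira and Krstić [2] recently applied this idea to source seeking, in which a vehicle without position information must find the maximum of a measured field. They use the unicycle design of [3]. The vehicle turns at the rate $\omega_0$, and its forward speed oscillates at the frequency $\mu\omega_0$. It therefore traces a star, whose center is steered by a sampled correction.

In [2], [3] the field is quadratic and $\mu$ is an integer larger than three. All such integers lead to the same average position dynamics, whose equilibrium is the source whatever the size of the star. The Lie-bracket analysis in [4] concerns distance-dependent maps. Many fields, such as an elongated Gaussian, are neither quadratic nor distance-dependent.

The usual way to treat general fields is to make the dither small [5], [6], or to let it decay [7]. The required amplitude then depends on the unknown field, and the gradient must be read from small signal differences. Another line of work keeps the amplitude fixed and interprets the average motion as gradient ascent on a smoothed field. This idea appears in derivative-free optimization [8]. Suttner and Krstić [9] use it for a nonholonomic vehicle, and Williams [10] uses rationally independent frequencies for the same purpose in multivariable extremum seeking. These are the closest earlier results. A smoothed gradient, however, need not lead to the source, and an average field that is not a gradient may still do so. Both situations occur below.

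We ask which frequency ratios let the seeker of [2] find the source with a star of fixed size. In the sense of Definition 1, and for smooth single-peak fields with bounded Hessian, the answer is as follows.

| Class of fields | Ratios $\mu>1$ that work for the whole class |
|---|---|
| Distance-dependent | All |
| Elliptic, or only Gaussian | Those that are not a quotient of two odd integers |
| Centrally symmetric with convex level sets | The irrational ones |

The positive statements use the controller of [2] with a scalar gain. The negative statements hold for every admissible demodulator, so the obstruction lies in the path of the vehicle. In particular, the exclusion of $\mu=3$ in [2], [3] is the first of an infinite family of exclusions, which contains the value $\mu=5$ simulated in [2]. All results concern the filtered, event-triggered closed loop on an infinite time interval. To the best of our knowledge, this classification is new.

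*Notation:* We identify $\mathbb R^2$ with $\mathbb C$. The complex conjugate of $z$ is $z^\dagger$, $J$ is the rotation by $\pi/2$, and $a\wedge b=a_1b_2-a_2b_1$. Norms are Euclidean. For signals of the fast time $\tau=\omega_0t$, a prime denotes $d/d\tau$ and an overbar denotes the mean value. The constant $C$ may change from line to line and never depends on $\omega_0$ or $\varepsilon_0$.

## II. PROBLEM FORMULATION

### A. Vehicle and Probing Pattern

Fix an amplitude $a_1>0$, an initial heading $\theta_0$ and a real ratio $\mu>1$. The position $p=(x,y)$ obeys

$$\dot p=vL,\qquad L=(\cos\theta,\sin\theta),\qquad \theta=\tau+\theta_0, \tag{1}$$

$$v=a_1\mu\omega_0\cos\mu\tau+2L^\top u . \tag{2}$$

Let $a_\mu=a_1\mu^2/(\mu^2-1)$ and $c_\pm=a_1\mu/(2(\mu\pm1))$. The dither vector is

$$S(\tau)=a_\mu e^{i\theta}\Big(\sin\mu\tau+\frac i\mu\cos\mu\tau\Big)=ie^{i\theta_0}\big(c_-e^{-i(\mu-1)\tau}-c_+e^{i(\mu+1)\tau}\big). \tag{3}$$

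It satisfies $0<\|S\|\le a_\mu$ and

$$S'=a_1\mu\cos(\mu\tau)L,\qquad S\wedge S'=-a_1a_\mu\cos^2\mu\tau,\qquad S(\tau+\pi/\mu)=\zeta S(\tau), \tag{4}$$

where $\zeta=-e^{i\pi/\mu}$. The zeros of $S'$ are the *cusps* of the star. Let $N$ be the multiplicative order of $\zeta$. Then $N=\infty$ for irrational $\mu$. For $\mu=m_1/m_2$ in lowest terms,

$$N=m_1\ \text{ if } m_1 \text{ and } m_2 \text{ are both odd},\qquad N=2m_1\ \text{ otherwise}. \tag{5}$$

In the rational case, $S$ has period $T=N\pi/\mu$.

By (4), the mean of a continuous function of $S$ is unchanged when $S$ is replaced by $\zeta S$. Since $N\ge3$, it follows that $\overline S=0$ and $\overline{SS^\top}=\tfrac12r_0^2I$, where $r_0^2=c_+^2+c_-^2$.

**Lemma 1 (Intersections of the star).** *Let $\mu$ be rational, and take $\tau$ modulo $T$. Only finitely many $\tau$ satisfy $S(\tau)=S(\tau_1)$ for some $\tau_1\neq\tau$, and none of them is a cusp. If $N$ is odd, only finitely many $\tau$ satisfy $S(\tau)=-S(\tau_1)$ for some $\tau_1$.*

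*Proof.* By (3), $\|S\|$ is a strictly monotone function of $\cos2\mu\tau$. Either equality therefore forces $\tau_1=\pm\tau+l\pi/\mu$ with $l\in\mathbb Z$. At a cusp, the plus sign can always be chosen.

With the plus sign, $S(\tau_1)=\zeta^lS(\tau)$. This equals $S(\tau)$ only if $\tau_1=\tau$ modulo $T$. It never equals $-S(\tau)$ when $N$ is odd.

With the minus sign, $S(\tau)/S(-\tau)$ must lie in the finite set $\{\pm\zeta^l\}$. This quotient is periodic and real-analytic. It is not constant, since its derivative at zero is $2S'(0)/S(0)\ne0$. Hence it takes each value finitely often per period. ∎

### B. Source Signal Modeling

**Assumption 1.** The field $f$ is $C^2$, with $\|\nabla^2f\|\le\Lambda$. Every set $\{f\ge f(q)\}$, $q\in\mathbb R^2$, is compact and convex. There is a source $p^*$ such that $f(p^*+z)=f(p^*-z)$ and $z^\top\nabla f(p^*+z)<0$ for all $z\neq0$.

Such a field is *elliptic* if $f(p^*+z)=\phi(z^\top Qz)$, where $Q=Q^\top>0$, $\phi\in C^1[0,\infty)$ and $\phi'<0$. It is *distance-dependent* if moreover $Q=I$, and *Gaussian* if $\phi(r)=e^{-r/2}$.

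Under Assumption 1, $f_\infty:=\inf f\ge-\infty$ is not attained, and $f\to f_\infty$ at infinity. In the proofs we take $p^*=0$.

### C. Demodulation and Event-Triggered Tuning Law

The demodulation vector of [2] equals $M_r=2S/r_0^2$, and we call it *radial*. It satisfies

$$\overline M=0,\qquad \overline{MS^\top}=I, \tag{6}$$

which says that the gradient of every affine field is recovered exactly. We call $M_r$ *admissible*. For rational $\mu$, we also call admissible every continuous $M(\tau)$ that satisfies (6) and has a period that is a multiple of $T$.

The center of the star is $\hat p=p-S$. For fixed cut-off frequencies $\omega_h,\omega_l>0$, the closed loop on $[t_\kappa,t_{\kappa+1})$ is

$$\dot{\hat p}=2LL^\top u,\quad u=k\,\xi(t_\kappa),\quad \dot\eta=\omega_h\big(f(p)-\eta\big),\quad \dot\xi=\omega_l\big[M\,(f(p)-\eta)-\xi\big]. \tag{7}$$

The event times are $t_0=0$ and

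$$t_{\kappa+1}=\inf\{t>t_\kappa:\ \|\xi(t_\kappa)-\xi(t)\|\ge\sigma\|\xi(t)\|+\varepsilon_0\}. \tag{8}$$

Here $k>0$, $\sigma\in[0,1)$ and $\varepsilon_0>0$. The additional trigger gain of [2] has been absorbed into $\sigma$ and $\varepsilon_0$. Because $k$ is scalar, the coordinate axes may be rotated freely, with a corresponding shift of $\theta_0$.

**Definition 1 (Localization at fixed amplitude).** For given $k$ and $\sigma$, the seeker *settles at $p_e$ from radius $R$* if the following holds for every $\delta>0$. For all sufficiently large $\omega_0$ and all sufficiently small $\varepsilon_0$, every solution with $\xi(0)=0$ and $\|\hat p(0)\|+|\eta(0)|\le R$ exists for all $t\ge0$ and satisfies

$$\limsup_{t\to\infty}\|\hat p(t)-p_e\|\le\delta .$$

The seeker *locates the source* if, for every $R$, it settles at $p^*$ from radius $R$ whenever $k$ and $\sigma$ are sufficiently small.

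The amplitude $a_1$ is never reduced in this definition.

## III. AVERAGE SYSTEM AND AUXILIARY RESULTS

### A. Averaging Across the Events

The average gradient estimate is

$$G(q)=\overline{M\,f(q+S)} . \tag{9}$$

If $f$ is $C^2$ with bounded Hessian, then $G$ is $C^1$ and globally Lipschitz, because $\overline M=0$.

We compare the loop with its average through a moving window, in the spirit of [11]. For $T_w>0$ and $h=T_w/\omega_0$, set

$$z=(\hat p,\xi),\qquad Z(t)=(P(t),\Xi(t))=\frac1h\int_t^{t+h}z(t')\,dt' .$$

**Lemma 2 (Averaging).** *Let $f$ be $C^2$ with bounded Hessian, and let $M$ be admissible. Let $D\subset\mathbb R^4$ be a set of pairs $(q,\xi)$ on which $\nabla f(q)$ and $\xi$ are bounded. Given $k$, $\sigma$, $R$ and $\rho\in(0,1]$, there is $T_w$ with the following property for $\varepsilon_0\le\rho/2$ and all large $\omega_0$.*

*If $z(0)\in D$ and $|\eta(0)-f(\hat p(0))|\le R$, then at $t=0$, and for as long as $Z$ stays in $D$, the solution can be continued, its inter-event times are at least $\varepsilon_0/C$, and*

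$$\|Z-z\|\le\rho,\qquad \Big\|\frac{\dot P}{k}-\Xi\Big\|\le\sigma\|\Xi\|+\rho,\qquad \Big\|\frac{\dot\Xi}{\omega_l}+\Xi-G(P)\Big\|\le\rho . \tag{10}$$

*Proof. Step 1: a priori bounds.* Let $D_1$ be the closed unit neighborhood of $D$. While $z\in D_1$, the quantities $\xi$, $u$, $\nabla f(\hat p)$ and $f(p)-f(\hat p)$ are bounded. The variable $\tilde\eta=\eta-f(\hat p)$ satisfies

$$\dot{\tilde\eta}=-\omega_h\tilde\eta+\omega_h\big(f(p)-f(\hat p)\big)-\nabla f(\hat p)^\top\dot{\hat p},$$

so it is bounded too. Thus $\|\dot z\|+|\dot\eta|\le C$. As in [2], this gives the dwell time $\varepsilon_0/C$ and allows continuation.

It also gives $\|Z(t)-z(t')\|\le Ch$ for $t'\in[t,t+h]$. If $Ch<1$ and $Z\in D$ on $[0,t]$, then $z$ cannot reach the boundary of $D_1$ on $[0,t+h]$.

*Step 2: the filter.* Put $q=\hat p(t)$. On $[t,t+h]$,

$$f(p)-\eta=\big[f(q+S)-f(q)\big]-\tilde\eta(t)+O(h).$$

As $T_w\to\infty$, the window means of $M$ and of $M[f(q+S)-f(q)]$ tend to $0$ and $G(q)$, uniformly in the position of the window. This follows from periodicity or, for irrational $\mu$, from the uniform equidistribution of $(\tau,\mu\tau)$ on the torus.

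The convergence is also uniform in $q$. Indeed, the functions $f(q+\cdot)-f(q)$ are uniformly bounded and Lipschitz on the disc of radius $a_\mu$, so they form a precompact family.

*Step 3: the position.* By (8), the window mean of the held signal $\xi(t_\kappa)$ differs from $\Xi$ by at most $\sigma\|\Xi\|+\varepsilon_0+O(h)$. The total variation of the held signal on the window is at most $2\sup\|\xi\|+Ch$. The matrix $2LL^\top-I$ has a primitive in $t$ of norm $1/(2\omega_0)$. Integration by parts shows that the window mean of $(2LL^\top-I)\xi(t_\kappa)$ is $O(1/T_w)$.

Choosing first $T_w$ and then $\omega_0$ large gives (10). ∎

From here on, $M$ influences the arguments only through $G$. For rational $\mu$, replacing $M$ by the mean of its translates by multiples of $T$ preserves (6) and (9). We therefore assume that $M$ is $T$-periodic.

### B. Lyapunov Estimates

We use the following *settling criterion*. Let $V$ be a $C^1$ function with unique minimizer $(p_e,0)$. Suppose that $D=\{V\le c_1\}$ is compact and that $V(q,0)<c_1$ for $\|q\|\le R$. Suppose also that (10) implies $\dot V\le-W_0(Z)+C\rho$ on $D$, where $W_0$ is continuous and positive except at $(p_e,0)$. Then the seeker settles at $p_e$ from radius $R$.

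To see this, take $c_0\in(\min V,c_1)$. For small $\rho$, we have $V(Z(0))<c_1$, and $\dot V$ is below a negative constant on $\{c_0\le V\le c_1\}$. Hence $Z$ stays in $D$, enters $\{V\le c_0\}$ and remains there. These sets shrink to $(p_e,0)$ as $c_0\downarrow\min V$.

For a margin $\chi\in(0,1)$, consider the tuning condition

$$\sigma\le\chi,\qquad (1+\sigma)k\Lambda\le\chi\,\omega_l . \tag{11}$$

**Lemma 3 (Energy inequality).** *Assume (11). Let $F$ be any $C^2$ function with $\|\nabla^2F\|\le\Lambda$, and define*

$$V_F(q,\xi)=-F(q)+\frac\lambda2\|\xi-\nabla F(q)\|^2,\qquad \lambda=\frac{(1+\sigma)k}{\omega_l}. \tag{12}$$

*There are $\gamma,C_0>0$, depending only on $\chi$, such that (10) implies, along $Z$,*

$$\frac1k\dot V_F\le-\gamma\big(\|\Xi\|^2+\|\nabla F(P)\|^2\big)+C_0\big(\|G(P)-\nabla F(P)\|^2+\rho^2\big). \tag{13}$$

*Proof.* Let $d=\Xi-\nabla F(P)$. By (10), $\dot P=k(w+e_1)$ and $\dot\Xi=\omega_l(e_2-d)$, where

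$$\|w-\Xi\|\le\sigma\|\Xi\|,\qquad \|e_1\|\le\rho,\qquad \|e_2\|\le\|G-\nabla F\|+\rho .$$

The first bound gives $(1-\sigma)\|\Xi\|\le\|w\|\le(1+\sigma)\|\Xi\|$ and

$$2\,\Xi^\top w\ge\|w\|^2+(1-\sigma^2)\|\Xi\|^2\ge\frac{2\|w\|^2}{1+\sigma}.$$

Differentiating (12),

$$\frac1k\dot V_F=-\big(\Xi-d+\lambda\nabla^2F\,d\big)^\top(w+e_1)+(1+\sigma)\,d^\top(e_2-d).$$

Since $\lambda\Lambda\le\chi$, the terms without $e_1,e_2$ sum to at most

$$-\frac{\|w\|^2}{1+\sigma}+(1+\chi)\|d\|\|w\|-(1+\sigma)\|d\|^2\le-\frac{1-\chi}{2}\Big(\frac{\|w\|^2}{1+\sigma}+(1+\sigma)\|d\|^2\Big).$$

Now use $\|w\|\ge(1-\chi)\|\Xi\|$ and $\|\nabla F\|\le\|\Xi\|+\|d\|$, and apply Young's inequality to the remaining terms. ∎

**Lemma 4 (Factored average field).** *Suppose that*

$$G(q)=-W(q)\,Q\,(q-p_e), \tag{14}$$

*where $Q$ and $W(q)$ are symmetric positive definite and $W$ is continuous. Then, for every $R$, the seeker settles at $p_e$ from radius $R$ whenever $k$ and $\sigma$ are sufficiently small.*

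*Proof.* Take $V=\frac12(q-p_e)^\top Q(q-p_e)+\frac12\|\xi-G(q)\|^2$. Choose a sublevel set $D$ as in the settling criterion. It does not depend on $k$ or $\sigma$.

Put $g=Q(P-p_e)$, $d=\Xi-G(P)$ and $w=\dot P/k$. On $D$ we have $g^\top G\le-c\|g\|^2$, $\|G\|\le C\|g\|$ and $\|\partial G/\partial q\|\le C$, with $c>0$. Up to terms of order $\rho$,

$$\|w-G\|\le2\|d\|+\sigma C\|g\|,\qquad \|w\|\le2\|d\|+2C\|g\| .$$

Therefore

$$\dot V\le-k(c-\sigma C)\|g\|^2+2k(1+C^2)\|g\|\|d\|-(\omega_l-2kC)\|d\|^2+O(\rho).$$

The quadratic form is negative definite for small $k$ and $\sigma$, so the criterion applies. ∎

### C. Conservative Demodulators

We call $M$ *conservative* if

$$\overline{M\wedge\nabla g(S)}=0\qquad\text{for all } g\in C^1(\mathbb R^2). \tag{15}$$

Parts (a) and (b) below are versions of the smoothing identities in [8]–[10].

**Lemma 5 (Conservative demodulators).** *Let $M$ be admissible.*

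*(a) If $M$ is conservative, then $G=\nabla F$, where*

$$F(q)=\int_0^1 r\;\overline{(M^\top S)\,f(q+rS)}\;dr . \tag{16}$$

*If also $M^\top S\ge0$, then $F$ is an average of translates of $f$ under a compactly supported probability measure.*

*(b) If $\mu$ is irrational, $M_r$ is conservative.*

*(c) If $\mu$ is rational and $M$ is conservative, then $M=cJS'$ with $c=4/(a_1a_\mu)$, and $M^\top S\ge0$. In particular, $M_r$ is not conservative.*

*Proof.* (a) With $f$ and its derivatives evaluated at $q+rS$,

$$G_1(q)=\int_0^1\frac{d}{dr}\big(r\,\overline{M_1f}\big)\,dr=\int_0^1\overline{M_1f+rM_1S^\top\nabla f}\,dr .$$

Applying (15) to $g(z)=z_2f(q+rz)$ gives

$$\overline{M_1f+rS_2(M_1\partial_2f-M_2\partial_1f)}=0 .$$

Subtracting this from the integrand leaves $r\,\overline{(M^\top S)\partial_1f}$, so $G_1=\partial_1F$. The second component is analogous. By (6), the total weight in (16) is $\frac12\overline{M^\top S}=1$.

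(b) The powers of $\zeta$ are dense in the unit circle, so the distribution of $S$ is invariant under all rotations. The function $z\wedge\nabla g(z)$ is the angular derivative of $g$, and has zero mean on every circle about the origin.

(c) By Lemma 1, for all but finitely many $\tau$, a small disc about $S(\tau)$ meets the star only along one regular arc, traversed once per period. Take $g$ supported in this disc, zero on the arc, and with arbitrary normal derivative. Then (15) gives $M^\top S'=0$ on the arc, and hence everywhere by continuity.

Thus $M=c(\tau)JS'$, with $c$ continuous away from the cusps, and (15) becomes

$$\overline{c\,\tfrac{d}{d\tau}g(S)}=0 .$$

The same discs show that $c$ is locally constant off a finite set. By continuity, it is constant between consecutive cusps. Each cusp is visited once per period, so a test function supported near a cusp shows that $c$ has no jump there.

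Finally, (4) gives $M^\top S=c\,a_1a_\mu\cos^2\mu\tau$, and (6) fixes $c$. This demodulator vanishes at the cusps, whereas $M_r$ does not. ∎

## IV. RATIOS THAT LOCATE THE SOURCE

### A. Centrally Symmetric Fields

We use Anderson's theorem [12]. It states that if $g\ge0$ is integrable and even, with convex superlevel sets, and $B$ is a convex set symmetric about the origin, then $t\mapsto\int_Bg(z+tq)\,dz$ is nonincreasing on $[0,\infty)$.

**Theorem 1.** *Let $\mu$ be irrational, let $M=M_r$, and let $f$ satisfy Assumption 1. If $\sigma<1$ and $(1+\sigma)k\Lambda<\omega_l$, then the seeker settles at $p^*$ from every radius.*

*Proof. Step 1: an inequality on circles.* We claim that, for $q\ne0$ and $r>0$,

$$\int_{\|n\|=1}q^\top n\;f(q+rn)\,dn<0 . \tag{17}$$

Let $z=q+rn$ maximize $f$ on this circle. We first show that $q^\top n<0$. This is clear if $z=0$. Otherwise, the circle also contains the point $tz$ with $t=(\|q\|^2-r^2)/\|z\|^2$. The field is even and strictly decreasing along rays, so $f(tz)\le f(z)$ forces $|t|\ge1$. Hence

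$$2q^\top z=\|z\|^2+\|q\|^2-r^2\le2\max\{\|q\|^2-r^2,0\}<2\|q\|^2,$$

which means that $q^\top n<0$.

Let $c$ be the maximum of $f$ on the half circle $q^\top n\ge0$. Write $f=(f-c)_++\min\{f,c\}$. The first term vanishes on that half circle, but not on the whole circle. Its contribution to (17) is therefore negative.

The second term is even and has convex superlevel sets. Subtract its minimum over a large disc containing the circle, and take the positive part. This produces an integrable function $g$ with the same contribution to (17). Apply Anderson's theorem with $B$ the disc of radius $r$, and differentiate at $t=1$. The divergence theorem gives $\int q^\top n\,g(q+rn)\,dn\le0$, which proves (17).

*Step 2: the potential.* The distribution of $S$ is rotation invariant, so (17) gives $q^\top G(q)<0$ for $q\neq0$. By Lemma 5, $G=\nabla F$, where $\|\nabla^2F\|\le\Lambda$, $F>f_\infty$, and $F\to f_\infty$ at infinity. Thus the source is the maximizer and the only critical point of $F$.

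*Step 3: the closed loop.* Condition (11) holds for some $\chi<1$. The sets $\{V_F\le c_1\}$ are compact for $c_1<-f_\infty$. Since $\lambda\le1/\Lambda$, Taylor's formula gives

$$V_F(q,0)\le-F(q)+\frac{\|\nabla F(q)\|^2}{2\Lambda}\le-F\Big(q-\frac{\nabla F(q)}{\Lambda}\Big)<-f_\infty .$$

For every $R$, we can therefore choose $c_1<-f_\infty$ with $V_F(q,0)<c_1$ on $\|q\|\le R$. Lemma 3 and the settling criterion complete the proof. ∎

**Remark 1 (Finite precision).** Lemma 2 uses a window of finite length $T_w$, and the window means depend continuously on $\mu$, uniformly in the initial phases. For a given field, tuning, radius and accuracy, the error bound therefore persists for all ratios close enough to an irrational one. What a rational ratio cannot provide is arbitrary accuracy on the whole class.

### B. Elliptic and Distance-Dependent Fields

**Theorem 2.** *Let $M=M_r$. If $N$ is even or infinite, the seeker locates the source of every elliptic field. For every $\mu>1$, it locates the source of every distance-dependent field.*

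*Proof.* Put $A=q^\top Qq+S^\top QS$, so that $f(q+S)=\phi(A+2S^\top Qq)$.

If $N$ is even or infinite, the distribution of $S$ is invariant under $S\mapsto-S$, and this map preserves $A$. If $Q=I$, the map $S\mapsto\zeta S$ preserves $A$. In both cases $\overline{S\,\phi(A)}=0$.

Subtracting this zero mean in (9) gives (14) with $p_e=0$ and

$$W(q)=-\frac4{r_0^2}\;\overline{SS^\top\int_0^1\phi'\big(A+2tS^\top Qq\big)\,dt}\, .$$

This matrix is continuous in $q$. It is positive definite because $\phi'<0$ and $\overline{SS^\top}>0$. Lemma 4 applies. ∎

**Remark 2 (Dwell time).** In Theorems 1 and 2, the inter-event times are at least $\varepsilon_0/C$ by Lemma 2. The frequency-independent dwell time of [2] is thus retained.

## V. RATIOS THAT MISS THE SOURCE

### A. Quotients of Odd Integers

**Theorem 3.** *Let $\mu=m_1/m_2$ with $m_1,m_2$ odd and coprime, and write $N=m_1=2j+1$.*

*(a) For every admissible $M$ there is a Gaussian field on which the seeker does not settle at the source, for any $k>0$, $\sigma\in[0,1)$ and $R>0$.*

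*(b) Let $M=M_r$, and let $f$ be Gaussian with $Q=\operatorname{diag}(f_x,f_y)$. There is a point $p_e$ at which the seeker settles from any given radius, for sufficiently small $k$ and $\sigma$. As $Q\to0$,*

$$Q(p_e-p^*)=\frac{2}{j!\,r_0^2}\Big(\frac{f_y-f_x}{8}\Big)^{j}\,\overline{S^N}+O(\|Q\|^{j+1}), \tag{18}$$

*where, in complex notation,*

$$\overline{S^N}=i^Ne^{iN\theta_0}\binom{m_1}{(m_1-m_2)/2}(-c_+)^{(m_1-m_2)/2}\,c_-^{(m_1+m_2)/2}\neq0 . \tag{19}$$

*(c) In (b), suppose that $\cos N\theta_0\ne0$, and fix a sufficiently small $f_x$. Then there is $c>0$ such that, for all small $f_y$,*

$$\|p_e-p^*\|\ge c/f_y,\qquad f(p_e)\le e^{-c^2/(2f_y)}f(p^*).$$

*Proof. Step 1: a Gaussian with $G(0)\ne0$.* Suppose that $\overline{M e^{-S^\top QS/2}}=0$ for all $Q>0$. By (6), this also holds for $Q=0$. These exponentials span an algebra that contains the constants and separates the pairs $\{z,-z\}$. By the Stone–Weierstrass theorem, $\overline{Mg(S)}=0$ for every continuous even $g$.

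Take for $g$ a nonnegative even bump concentrated at $\pm S(\tau)$. By Lemma 1, for all but finitely many $\tau$, its support meets the star only at parameters near $\tau$. Shrinking the bump gives $M(\tau)=0$. Hence $M\equiv0$, contradicting (6). So $G(0)\neq0$ for some Gaussian field.

*Step 2: proof of (a).* For this field, $f$ and $\nabla f$ are bounded. By (7), so are $\eta$ and $\xi$. Lemma 2 therefore applies for all time, with $D$ the product of $\mathbb R^2$ and a disc.

Suppose that $\limsup\|\hat p\|\le\delta$. Then (10) gives $\limsup\|\Xi-G(0)\|\le C(\delta+\rho)$. With $n=G(0)/\|G(0)\|$, we obtain

$$\liminf_{t\to\infty}\ n^\top\dot P/k\ \ge\ (1-\sigma)\|G(0)\|-C(\delta+\rho).$$

For small $\delta$ and $\rho$, the right side is positive. This contradicts the boundedness of $P$.

*Step 3: the settling point.* Let $M=M_r$, and define

$$\Psi(b)=\overline{\exp\big(b^\top S-\tfrac12S^\top QS\big)} .$$

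Then $G(q)=2r_0^{-2}f(q)\nabla\Psi(-Qq)$. Since $\overline S=0$ and $\overline{SS^\top}>0$, the function $\Psi$ is coercive and has a positive definite Hessian. Let $b_e$ be its minimizer, and set $p_e=-Q^{-1}b_e$.

Integrating $\nabla^2\Psi$ along the segment from $b_e$ to $-Qq$ puts $G$ in the form (14). By Lemma 4, the seeker settles at $p_e$.

*Step 4: the expansion.* In complex notation,

$$S^\top QS=\tfrac12(f_x+f_y)\,SS^\dagger+\tfrac14(f_x-f_y)\big(S^2+(S^\dagger)^2\big).$$

By invariance under $\zeta$, the mean of $S^{a}(S^\dagger)^{b}$ vanishes unless $N$ divides $a-b$. In $S(S^\top QS)^l$, the difference $a-b$ is odd and lies between $1-2l$ and $1+2l$. No monomial survives for $l<j$, and only $S^N$ survives for $l=j$. Hence

$$\nabla\Psi(0)=\frac1{j!}\Big(\frac{f_y-f_x}{8}\Big)^j\,\overline{S^N}+O(\|Q\|^{j+1}).$$

At $Q=0$ we have $b_e=0$ and $\nabla^2\Psi(0)=\frac12r_0^2I$. The implicit function theorem gives $b_e=O(\|Q\|)$, and so

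$$0=\nabla\Psi(b_e)=\nabla\Psi(0)+\big(\tfrac12r_0^2I+O(\|Q\|)\big)b_e .$$

This proves (18). Formula (19) is the only constant term in the binomial expansion of the $N$th power of (3).

*Step 5: proof of (c).* Since $N$ is odd, $\cos N\theta_0\ne0$ means that the second component of (19) is nonzero. By (18), for a fixed small $f_x$, the quantity $f_y|y_e-y^*|$ stays above some $c>0$ as $f_y\to0$. Both bounds follow. ∎

### B. Arbitrary Rational Ratios

**Theorem 4.** *Let $\mu$ be rational, let $M$ be admissible, and let $\chi\in(0,1)$.*

*(a) If $M$ is conservative, there are a Gaussian field and an initial state such that $\hat p(t)$ stays at a fixed positive distance from the source, or farther, for all $t\ge0$.*

*(b) If $M$ is not conservative, and in particular if $M=M_r$, then for every $\Lambda>0$ there are a strictly concave field satisfying Assumption 1, an initial state, and $c>0$ such that $\|p(t)-p^*\|\ge c\,k\,t$ for all $t\ge0$.*

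*In both cases $\xi(0)=0$. The same field and initial state serve for every tuning that satisfies (11), provided that $\omega_0$ is large enough and $\varepsilon_0$ is small enough for that tuning.*

*Proof. Part A (conservative demodulator). Step A1: the source does not maximize the potential.* By Lemma 5, $M=cJS'$ with $c>0$. Choose the axes so that the line $x=0$ contains no cusp. By (4), $S_1=0$ then implies $S_1'\ne0$. So there is $\ell>0$ such that $S_1'\neq0$ whenever $|S_1|\le2\ell$. At those times, $\cos\theta\ne0$ and $S_2'=S_1'\tan\theta$.

Let $\varsigma\ge0$ be a smooth cutoff, equal to one on $[-\ell,\ell]$ and supported in $[-2\ell,2\ell]$. Consider first the ridge field $g(x)=e^{-f_xx^2/2}$. Integrating by parts in $\tau$ gives, as $f_x\to\infty$,

$$\begin{aligned}\partial_xG_1(0)&=-c\,\overline{g'(S_1)S_2'}\\&=-c\,\overline{\tan\theta\,\tfrac{d}{d\tau}\big[(\varsigma g)(S_1)\big]}+O\big(f_xe^{-f_x\ell^2/2}\big)\\&=c\,\overline{(\varsigma g)(S_1)\sec^2\theta}+O\big(f_xe^{-f_x\ell^2/2}\big).\end{aligned}$$

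The function $S_1$ is Lipschitz and has a zero. The first term on the last line is therefore at least a positive multiple of $f_x^{-1/2}$. Fix $f_x$ so large that $\partial_xG_1(0)>0$.

By continuity, this inequality persists for the Gaussian with $Q=\operatorname{diag}(f_x,f_y)$ and small $f_y>0$. Its potential (16) has $\partial_x^2F(0)>0$, so the source does not maximize $F$.

*Step A2: trapping.* The function $F$ is smooth and positive, and tends to zero at infinity. Let $q_1$ be a maximizer. By Sard's theorem, $F$ has a regular value $c_1\in(F(0),F(q_1))$.

The set $D=\{V_F\le-c_1\}$ is compact, and $V_F(q_1,0)<-c_1$. On $\{V_F=-c_1\}$, the vectors $\xi$ and $\nabla F$ cannot both vanish, because $c_1$ is regular. By (13), $\dot V_F<0$ there for small $\rho$.

The solution with $z(0)=(q_1,0)$ and $\eta(0)=f(q_1)$ therefore keeps $Z$ in $D$. Hence $\hat p$ stays within $\rho$ of the compact set $\{F\ge c_1\}$, which does not contain the source. This proves (a).

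*Part B (nonconservative demodulator). Step B1: a ridge with a false slope.* Linear combinations of plane waves are dense in $C^1$ on a disc, so (15) fails for some plane wave. After a rotation of the axes,

$$\overline{M_2\cos(\beta S_1+\vartheta)}\ne0\qquad\text{for some }\beta>0,\ \vartheta\in\mathbb R .$$

Define

$$b=-\tfrac\Lambda4\,\overline{MS_1^2},\qquad x_0=2b_1/\Lambda,\qquad \psi(x)=\pm\cos\big(\beta(x-x_0)+\vartheta\big),$$

and let $B=\overline{M\psi(x_0+S_1)}$. Then $B_2\neq0$, and we choose the sign of $\psi$ so that $b_2B_2\ge0$. For $\alpha>0$ and $\ell\ge1$, consider the auxiliary field

$$f_0(x,y)=-\tfrac\Lambda4x^2+\alpha\psi(x)-\alpha^2\sqrt{\ell^2+y^2}.$$

Let $G$ be its average field. By (6), the three terms of $f_0$ contribute, respectively,

$$\big(-\tfrac\Lambda2(x-x_0),\ b_2\big),\qquad \alpha B+O(\alpha|x-x_0|),\qquad O(\alpha^2),$$

uniformly in $x$, $y$ and $\ell$. Now put

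$$F=-\tfrac\Lambda4(x-x_0)^2+\alpha B_1x+\nu y,\qquad \nu=b_2+\alpha B_2 .$$

We have $\|\nabla F\|\ge|\nu|\ge\alpha|B_2|$ and $|x-x_0|\le C(\|\nabla F\|+\alpha)$. Consequently,

$$\|G-\nabla F\|\le C\alpha\|\nabla F\|\quad\text{on }\mathbb R^2,$$

with $C$ independent of $\alpha$ and $\ell$. Fix $\alpha$ so small that $C_0C^2\alpha^2\le\gamma/2$ and $\alpha\beta^2\le\Lambda/4$. For small $\rho$, Lemma 3 then gives

$$\dot V_F\le-\tfrac14k\gamma\nu^2 \tag{20}$$

whenever (10) holds.

*Step B2: validity for all time.* Start from $\hat p(0)=(0,y_0)$, $\xi(0)=0$ and $\eta(0)=f_0(0,y_0)$. Apply Lemma 3 a second time, with $F_0=-\frac\Lambda4x^2$.

The difference $G-\nabla F_0$ is bounded on $\mathbb R^2$. Both $V_{F_0}$ and $\|\xi\|^2+\|\nabla F_0\|^2$ are positive definite quadratic forms in $(x,\xi)$. By (13), $Z$ cannot leave a sufficiently large sublevel set $D$ of $V_{F_0}$. This set is unbounded in $y$, but $\xi$ and $\nabla f_0$ are bounded on it. By Lemma 2, inequalities (10) and (20) hold for all $t\ge0$.

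By (12), $V_F(Z(t))\ge-\nu P_2(t)-C$ and $V_F(Z(0))\le-\nu y_0+C$. The vehicle coordinate $y(t)$ is within $a_\mu+1$ of $P_2(t)$. Hence

$$\nu y(t)\ge\nu y_0+\tfrac14k\gamma\nu^2t-C . \tag{21}$$

This constant does not depend on $y_0$ or $\ell$. It does not depend on the tuning either, since $\lambda\le1/\Lambda$.

*Step B3: a symmetric field.* Write $\psi=A_1\cos\beta x+A_2\sin\beta x$, with $A_1^2+A_2^2=1$. Let $\varrho$ be smooth and odd, with $|\varrho|\le1$ and $\varrho(t)=1$ for $\nu t\ge|\nu|$. Define

$$f=-\tfrac\Lambda4x^2+\alpha A_1\cos\beta x+\alpha A_2\,\varrho(y/\ell)\sin\beta x-\alpha^2\sqrt{\ell^2+y^2}.$$

This field is even, and $-\frac34\Lambda\le\partial_x^2f\le-\frac14\Lambda$. Its other second derivatives are $O(1/\ell)$. For $|y|\ge\ell$, its Hessian is diagonal and negative definite. For $|y|\le\ell$,

$$\partial_y^2f\le-\frac{\alpha^2}{2^{3/2}\ell}+O(\ell^{-2}),\qquad (\partial_x\partial_yf)^2=O(\ell^{-2}).$$

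Thus $-\Lambda I\le\nabla^2f<0$ for large $\ell$, and $f$ satisfies Assumption 1 with $p^*=0$.

Finally, choose $y_0$ with $\nu y_0\ge C+|\nu|\ell$, where $C$ is the constant in (21). The vehicle then never leaves the half plane $\nu y\ge|\nu|\ell$, on which $f=f_0$. The solution of Step B2 is therefore also the solution for $f$, and (21) proves (b). ∎

**Corollary 1 (Classification).** *For every amplitude $a_1>0$ and every $\mu>1$, an admissible demodulator that locates the source of every field in a given class exists:*

*(a) always, for the distance-dependent class;*

*(b) if and only if $\mu$ is not a quotient of two odd integers, for the elliptic class and also for the Gaussian class;*

*(c) if and only if $\mu$ is irrational, for the class of Assumption 1.*

*Whenever such a demodulator exists, $M_r$ is one.*

*Proof.* Combine (5) with Theorems 1 and 2 for sufficiency, and with Theorems 3(a) and 4 for necessity. ∎

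## VI. ILLUSTRATIVE EXAMPLE

The following numbers evaluate the leading term of (18). They are not simulation results. Take $\mu=5$ and $\theta_0=0$, as in [2]. Then $\overline{S^5}=10\,i\,c_+^2c_-^3$ and $r_0^2=325a_1^2/576$, so that

$$f_y\,(y_e-y^*)=\frac{625}{53248}\,a_1^3\,(f_x-f_y)^2+O(\|Q\|^3).$$

Let $a_1=0.1$ m. For a Gaussian with the curvatures used in [2], $f_x=1$ and $f_y=0.5$, the leading term gives a negligible offset of about $6\times10^{-6}$ m. For a plume with standard deviations $0.2$ m and $10$ m, that is, $f_x=25$ and $f_y=0.01$, it gives about $0.7$ m, or seven dither amplitudes.

The point $p_e$ does not depend on the probing frequency, the gain, the filters or the thresholds. By Theorem 2, changing $\mu$ from $5$ to $4$ or $6$ removes the offset.

## VII. CONCLUSION

On quadratic fields, all integer frequency ratios above three give the same average position dynamics. On nonquadratic fields at fixed dither amplitude, the symmetry of the probing star decides which classes of sources can be located. A rotational symmetry of any order $N\ge3$ suffices for distance-dependent fields. The elliptic class requires symmetry under a half turn. The full class of Assumption 1 requires a pattern that never closes. No admissible demodulator compensates for a missing symmetry.

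The results assume a scalar gain, a low-pass filter initialized at rest, and a noise-free stationary field, and they do not give an explicit lower bound on the probing frequency. In this setting, an even integer ratio suffices when the level sets are concentric similar ellipses, and an irrational ratio is needed when only central symmetry and convexity are known.
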